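# A SHORT PROOF OF THE QUASI-POLYNOMIAL ALGORITHM FOR THE KNAPSACK POLYTOPE

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider the convex hull of the nonnegative integer solutions of $ax\le b$, where $a_1,\dots,a_n,b$ are positive integers and $b\ge a_{\min}=\min_j a_j$. Put $q=\lfloor\log_2(4b/a_{\min})\rfloor$. We give a short proof that this polytope has at most $1+nq^{n-1}$ vertices, and that they can be generated by solving at most $nq^{n-1}$ integer programs in $n$ variables and as many linear programs. This yields Brimkov's quasi-polynomial algorithm with an explicit constant. The proof rests on one observation: a whole diagonal of the dyadic boxes of Hayes and Larman contains at most one nonzero vertex.

**Keywords:** Knapsack polytope, vertices, convex objective, quasi-polynomial algorithm.

## 1. INTRODUCTION

In the Knapsack Problem

$$\text{(KP)}\qquad \max cx\quad\text{subject to}\quad ax\le b,\quad x\in Z_0^n,$$

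the numbers $a_1,\dots,a_n,b$ are positive integers and $Z_0$ is the set of nonnegative integers. The convex hull of the admissible points is the *knapsack polytope*. A list of its vertices solves KP for every linear objective, and indeed for every convex one. As in [1], an algorithm is called *quasi-polynomial* if it runs in polynomial time for each fixed $n$.

We assume throughout that $b\ge a_{\min}$, since otherwise only the origin is admissible, and we write $Q=4b/a_{\min}$.

Shevchenko [9] and Hayes and Larman [5] showed that there are $O(\log^n Q)$ vertices for fixed $n$. Morgan [8] lowered the exponent to $n-1$. Cook, Hartmann, Kannan and McDiarmid [3] obtained this exponent for general rational polyhedra, and Chirkov and Zolotykh [2] reached it by covering a polytope with parallelepipeds. By a result of Veselov, the exponent cannot be lowered further (see the survey [10]).

The main result of Brimkov [1] is an algorithm that generates all the vertices, for fixed $n$, in time

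$$O\big(\lfloor\log_{2+\varepsilon}Q\rfloor^{\,n-1}\,g\,h\big)\tag{1}$$

for some $\varepsilon>0$. Here $g$ is the cost of one integer program over a box and $h$ is the cost of one linear program. It is based on the bound $C(n)\lfloor\log_{2+\varepsilon}Q\rfloor^{n-1}$ for the number of vertices. We prove the bound in Section 2.2 and the running time in Section 3, for every $0<\varepsilon\le 2$.

The closest earlier proofs are those of Morgan (as described in [10]) and Brimkov. Both first show that a dyadic box holds at most one vertex. They then locate the nonzero vertices by means of the auxiliary hyperplane $\sum_j x_j/\lfloor b/a_j\rfloor=1$ and estimate the number of boxes that remain. Our proof does without this second stage, because the one-vertex argument works for a whole diagonal of boxes at the cost of two more sentences. It needs no auxiliary hyperplane and no estimate of where the vertices lie. The coefficient of $\log_2^{n-1}Q$ also drops from Morgan's $n\log_2(2n)$ to $n$.

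The boxes, the reflection $x\mapsto 2v-x$ and the final test by linear programming are taken from [5]; the reflection also underlies [9]. Cutting a grid into diagonals is the standard way to bound a weak antichain (see [4, §1]). Our contribution is to combine these ideas in Lemma 1, and to give a formula for the one box that must be searched on each diagonal.

## 2. VERTICES OF THE KNAPSACK POLYTOPE

In this section we assign a type to each admissible point and show that distinct nonzero vertices have distinct types.

### 2.1. Definitions and a Subsidiary Result

Let $P=\operatorname{conv}\{x\in Z_0^n: ax\le b\}$, let $N(P)$ be the number of its vertices, and let $q=\lfloor\log_2Q\rfloor$. Every vertex is admissible, and no vertex is the midpoint of two distinct admissible points. Vectors are compared coordinatewise, $e_i$ is the $i$-th unit vector, and $\mathbf 1=(1,\dots,1)$.

For $m\in Z_0$ let $\lambda(m)$ be the number of binary digits of $m$. Thus $\lambda(0)=0$, and $2^{\lambda(m)-1}\le m<2^{\lambda(m)}$ for $m\ge1$. It follows that

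$$\lambda(m)>\lambda(m')\ \Rightarrow\ m>m',\qquad\qquad \lambda(m)\le\lambda(m')\ \Rightarrow\ m\le 2m'.\tag{2}$$

For $x\in Z_0^n$ put $\lambda(x)=(\lambda(x_1),\dots,\lambda(x_n))$, and define the *type* of $x$ to be

$$\tau(x)=\lambda(x)-\big(\min_j\lambda(x_j)\big)\mathbf 1 .$$

The points with a given value of $\lambda$ form one of the boxes of [5]. The points of a given type form a diagonal sequence of such boxes.

**LEMMA 1.** *Let $v\ne0$ be a vertex of $P$, and let $x$ be an admissible point of the same type with $ax\ge av$. Then $x=v$.*

**PROOF.** We have $\lambda(x)=\lambda(v)+d\mathbf 1$ for an integer $d$.

If $d>0$, then $x\ge v+\mathbf 1$ by (2). For any $i$ with $v_i>0$, both points $v\pm e_i$ then lie between $0$ and $x$ and so are admissible, which is impossible for a vertex.

Hence $d\le0$, and $2v-x\ge0$ by (2). Since $a(2v-x)\le av\le b$, the point $2v-x$ is admissible. The vertex $v$ is the midpoint of $x$ and $2v-x$, so $x=v$. ∎

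### 2.2. Upper Bounds for the Number of Vertices

**THEOREM 1.** *If $b\ge a_{\min}$, then*

$$N(P)\le 1+q^n-(q-1)^n\le 1+nq^{n-1}.\tag{3}$$

**PROOF.** An admissible point has $x_j\le Q/4<2^{q-1}$ for all $j$, so its type belongs to

$$K=\{k\in\{0,\dots,q-1\}^n:\ \min_j k_j=0\}.$$

If two nonzero vertices have the same type, name them $v$ and $x$ so that $ax\ge av$; by Lemma 1 they coincide. Thus $N(P)\le1+|K|$, and $|K|=q^n-(q-1)^n\le nq^{n-1}$. ∎

This proves Theorem 3 of [1] with $C(n)=n+1$. Corollaries 3 and 4 of [1] follow by arithmetic alone.

**COROLLARY 1.** *Let $b\ge a_{\min}$, and put $C(n)=(n+1)5^{n-1}$.*

(a) *For every $0<\varepsilon\le2$ we have $N(P)\le C(n)\lfloor\log_{2+\varepsilon}Q\rfloor^{n-1}$.*

(b) *If $b\le a_{\max}(a_{\max}-1)$, where $a_{\max}=\max_j a_j$, then $N(P)\le C(n)\lfloor\log_2a_{\max}\rfloor^{n-1}$.*

**PROOF.** Since $Q\ge4$, for $0<\varepsilon\le 2$ we have

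$$q\le2\lfloor\log_4Q\rfloor+1\le3\lfloor\log_4Q\rfloor\le3\lfloor\log_{2+\varepsilon}Q\rfloor.\tag{4}$$

Together with (3), this gives (a). In (b), let $m=\lfloor\log_2a_{\max}\rfloor$, which is at least $1$. Then $Q<4a_{\max}^2<2^{2m+4}$, so $q\le2m+3\le5m$, and (3) applies again. ∎

Theorem 1 of [1] states a product bound, which our algorithm does not need. That bound requires a restriction: for $a=\mathbf 1$ and $b=1$ there are $n+1$ vertices, while the product in (5) below is at most $1$ for every $\varepsilon>0$. For completeness we prove it when $b>a_{\max}$.

**THEOREM 2.** *If $b>a_{\max}$, then for all sufficiently small $\varepsilon>0$,*

$$N(P)\le\prod_{j=1}^n\Big\lfloor\log_{2+\varepsilon}\frac{4b}{a_j}\Big\rfloor.\tag{5}$$

**PROOF.** As $\varepsilon$ decreases to $0$, the $j$-th logarithm tends to $\log_2(4b/a_j)$ strictly from below. So for small $\varepsilon$ the $j$-th factor equals $p_j=\lceil\log_2(b/a_j)\rceil+1\ge2$.

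Label the origin by $0$, the unique nonzero vertex on the $j$-th axis by $e_j$, and every other vertex $v$ by $\lambda(v)$. Labels of the last kind have at least two nonzero coordinates, and they are distinct by Lemma 1. A vertex off the axes satisfies $v_j<b/a_j\le2^{p_j-1}$ for all $j$. Hence the labels are distinct elements of $\prod_j\{0,\dots,p_j-1\}$. ∎

## 3. THE ALGORITHM

The algorithm searches one box for each type.

1. For every $k\in K$ compute
$$s=\sum_{j=1}^n a_j2^{k_j},\qquad t=\lambda(\lfloor b/s\rfloor).$$
Let $B_k$ be the box of all $x\in Z_0^n$ with $\lambda(x)=k+t\mathbf 1$, that is, with $\lfloor2^{k_j+t-1}\rfloor\le x_j\le2^{k_j+t}-1$ for all $j$.

2. For every $k\in K$ solve the integer program
$$\max ax\quad\text{subject to}\quad ax\le b,\quad x\in B_k.\tag{6}$$
Let $L$ consist of the origin and one optimal solution of each feasible program.

3. Output the origin and every nonzero $u\in L$ for which the following linear system has no solution:
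$$u=\sum_{w\in L\setminus\{u\}}\mu_w w,\qquad\sum_{w\in L\setminus\{u\}}\mu_w=1,\qquad\mu\ge0.\tag{7}$$

Let $g=g(n,a,b)$ and $h=h(n,a,b)$ bound the time needed to write down and solve one problem (6) and one system (7), respectively. To see that these are polynomial for fixed $n$, we use the same two subroutines as [1].

- By Lenstra's theorem [7], an integer linear program with rational data and a fixed number of variables can be solved in polynomial time. This applies to (6).
- By Khachiyan's theorem [6], the solvability of a rational system of linear inequalities can be decided in polynomial time. This applies to (7), which has at most $nq^{n-1}$ unknowns.

Neither theorem is needed for the correctness of the procedure or for the number of subroutine calls.

**THEOREM 3.** *Let $b\ge a_{\min}$. The procedure outputs exactly the vertices of $P$. It solves at most $nq^{n-1}$ problems (6) and at most $nq^{n-1}$ systems (7). For fixed $n$ its running time is $O(q^{n-1}(g+h))$, and so it satisfies (1) for every $0<\varepsilon\le2$.*

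**PROOF.** Let $v\ne0$ be a vertex and let $k=\tau(v)$, so that $\lambda(v)=k+r\mathbf 1$ with $r\ge0$. For an integer $p\ge1$, the least point $x$ with $\lambda(x)=k+p\mathbf 1$ is

$$c^{(p)}=2^{p-1}(2^{k_1},\dots,2^{k_n}).$$

It is admissible exactly when $2^{p-1}s\le b$, that is, when $p\le t$. If $r\ge1$, then $c^{(r)}\le v$ is admissible; hence $r\le t$ in every case.

If $r=t$, then $v\in B_k$. If $r<t$, then $c^{(t)}$ is an admissible point of $B_k$, and $c^{(t)}\ge v$ by (2). Either way (6) is feasible, and any optimal solution $x$ has type $k$ and satisfies $ax\ge av$. By Lemma 1, $x=v$.

So $L$ is a set of admissible points containing every vertex, and $P=\operatorname{conv}L$. The origin is a vertex, and a point $u\in L$ is a vertex exactly when $u\notin\operatorname{conv}(L\setminus\{u\})$. This is the test made in Step 3.

The set $K$ can be listed directly, by choosing the position of the first zero and then the other coordinates. Steps 2 and 3 each make at most $|K|\le nq^{n-1}$ calls, which gives the running time. Finally, (1) follows from (4) and $g+h\le2gh$. ∎

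For example, take the inequality $4x_1+5x_2\le47$ considered in [1]. The type $k=(0,1)$ gives $s=14$, $t=2$, the box $[2,3]\times[4,7]$ and the vertex $(3,7)$. The type $k=(2,0)$ gives $s=21$, $t=2$, the box $[8,15]\times[2,3]$ and the vertex $(8,3)$.

We end with the application to convex objectives, which is Corollary 5 of [1].

**COROLLARY 2.** *Let $n$ be fixed and $b\ge a_{\min}$. Let $f$ be a convex function on $P$ whose values at admissible points can be computed and compared in time $T_f$. Then the problem*

$$\max f(x)\quad\text{subject to}\quad ax\le b,\quad x\in Z_0^n$$

*can be solved in time $O\big(\lfloor\log_{2+\varepsilon}Q\rfloor^{n-1}(g+T_f)\big)$ for every $0<\varepsilon\le2$.*

**PROOF.** The maximum of $f$ on $P$ is attained at a vertex, and therefore at a point of $L$. Perform Steps 1 and 2 and return the best point of $L$. The time bound follows from $|L|\le1+nq^{n-1}$ and (4). ∎
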